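\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\spann}{span}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}

\title[Optimal outperformance probabilities]{Optimal outperformance probabilities with proportional transaction costs and non-uniqueness in the risk-sensitive Bellman equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find, up to constant factors, the largest probability with which a communicating Markov decision process with finitely many states and actions earns at least $n\ell$ in $n$ steps. The target $\ell$ is dual to a risk parameter $\gamma>0$. We assume exponential moments, and that the optimal risk-sensitive rate at $\gamma$ is attained either by one recurrent stationary rule or by two whose rates cross transversally, with non-zero variances. In the first case the probability has order $e^{-nI(\ell)}n^{-1/2}$. In the second case, which covers a whole interval of targets, it has order $e^{-nI(\ell)}(\ln n)^{-D/(2\ln 2)}$, where $D$ is the diameter of the set of solutions to the ergodic Bellman equation. For $\gamma>1$ the result extends to long-only portfolios with proportional transaction costs. If two assets tie in a log L\'evy market traded at renewal times, then $D$ is $\gamma$ times the logarithmic cost of a round trip between them. For targets inside the corresponding interval, $k$ rebalancings give the prefactor $n^{-2^{-k}}$, and the optimal order requires $\log_2\ln n-O(1)$ rebalancings.

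\bigskip
\noindent\textbf{Keywords:} large deviation control; risk-sensitive portfolio optimisation; proportional transaction costs; ergodic Bellman equation; Markov decision process

\bigskip
\noindent\textbf{MSC2020 subject classifications:} 60F10, 90C40, 91G10, 93E20
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

This paper concerns an investor who pays proportional commissions, trades at exogenous times $\tau_0=0<\tau_1<\ldots$, and wants to beat a growth rate $\ell$ per trading period. With $W(t-)$ denoting the portfolio value before trading at time $t$, the quantity of interest is
\begin{equation}\label{eq:Pn}
P_n(\ell):=\sup\bP\big[\ln\big(W(\tau_n-)/W(0-)\big)\geq n\ell\big],
\end{equation}
where the supremum runs over self-financing strategies without short sales. For $\gamma>0$, let $\Lambda(\gamma)$ be the optimal exponential growth rate of $\bE[W(\tau_n-)^\gamma]$. Chebyshev's inequality shows that $P_n(\ell)$ decays at least at the rate $I(\ell):=\sup_{\gamma>0}(\gamma\ell-\Lambda(\gamma))$. This link with tail probabilities is one of the main reasons for studying the long-run risk-sensitive criterion. We ask how precisely the risk-sensitive Bellman equation determines the probability itself.

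The problem of maximising such a probability over a long horizon was introduced by \citet{Pham}; see also \citet{Ste}, and \citet{HNS} and \citet{Nag} for its downside counterpart. These works identify exponential rates. The usual duality argument assumes that $\Lambda$ is differentiable, but in finite models $\Lambda$ is a maximum of finitely many analytic functions, and it typically has a corner wherever the optimal rule changes. Each corner is dual to a whole interval of targets.

For uncontrolled processes, the factor in front of the exponential has order $n^{-1/2}$; see \citet{BR} and \citet{KM}. \citet{AZ} found anomalous powers of $n$ for local probabilities of martingales with controlled variance. Under transaction costs, \citet{JKO} recently obtained exact long-horizon asymptotics of the optimal power utility for two stocks. We know of no published result on the order of the optimal probability at a corner of $\Lambda$.

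Our starting point is the paper of \citet{JS}, which builds on \citet{PS}. For log L\'evy prices, renewal trading times and $\gamma\leq0$, they solve the Bellman equation without mixing assumptions. Using concavity in capital coordinates, they also show that the solution with a concave lift is unique up to a constant under support and growth conditions. For $\gamma>1$ the same coordinates give convexity, the problem reduces to switching between assets, and uniqueness can fail. We show that the extent of this failure determines the order of \eqref{eq:Pn}. The results are as follows.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{Exact order in finite decision models.} Consider a communicating model with finitely many states and actions and with exponential moments of rewards. Suppose that $\Lambda(\gamma)$ is attained by exactly two recurrent stationary rules, with slopes $m_1<m_2$ and non-zero variances. Theorem~\ref{th:main} shows that, for every $\ell\in[m_1,m_2]$, the optimal probability has order
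\begin{equation}\label{eq:intro}
e^{-nI(\ell)}(\ln n)^{-\kappa},\qquad \kappa=\frac{1}{2\ln2}\,\sup_{V,V'}\spann(\ln V-\ln V'),
\end{equation}
where $V,V'$ range over the positive solutions to the multiplicative Bellman equation. If a single rule with non-zero variance attains $\Lambda(\gamma)$, the order is $e^{-nI(\ell)}n^{-1/2}$.

\item \textbf{Generic completeness.} If the rewards are non-degenerate, then after almost every shift of their values these two cases cover all risk parameters at once; see Proposition~\ref{pr:generic}.

\item \textbf{Portfolios with transaction costs.} For $\gamma>1$, Theorem~\ref{th:portfolio} transfers (1) to problem \eqref{eq:Pn}, with any number of assets and a finite observable factor. Suppose that, in the market of \citet{JS}, exactly two risky assets tie and their slopes differ. With buying commissions $c_i$ and selling commissions $h_i$, Corollary~\ref{cor:levy} gives
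\begin{equation}\label{eq:kappa_costs}
\kappa=\frac{\gamma}{2}\log_2\frac{(1+c_1)(1+c_2)}{(1-h_1)(1-h_2)}.
\end{equation}
The costs thus change neither the exponential nor the polynomial order, and appear as the exponent of $\ln n$.

\item \textbf{Number of rebalancings.} In that two-asset tie, with $\ell\in(m_1,m_2)$, the best prefactor attainable with $k\geq1$ rebalancings is $n^{-2^{-k}}$. The optimal order takes $\log_2\ln n+O(1)$ rebalancings; see Theorem~\ref{th:trades}.
\end{enumerate}

The mechanism behind \eqref{eq:intro} is as follows. After an exponential change of measure, the controller has to finish within a bounded distance of the target by dividing the time between two rules. Following one rule for $t$ periods leaves an error of order $\sqrt t$, which the other rule corrects in about $\sqrt t$ periods. Each change of rule therefore halves $\ln t$, and every two changes cost the factor $e^{-D}$, where $D$ is the supremum in \eqref{eq:intro}. The main work is to prove that no strategy does better.

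Schedules built from iterated square roots are known in multistage sampling and in bandit problems with few switches; see \citet{Bar}, \citet{CDS} and \citet{PRCS}. The description of Bellman solutions by their values on optimal recurrent classes follows the ideas of \citet{AG}. Mixtures of switching strategies, used in Lemma~\ref{lm:tag}, appear in \citet{Sin}.

We do not identify the multiplicative constants. We also make no claim about minimising shortfall probabilities, or about portfolio targets dual to $\gamma\leq1$.

Section~\ref{S:prelim} introduces the models and the assumptions, and Section~\ref{S:bellman} describes the solutions to the Bellman equation. Section~\ref{S:order} proves the main theorem, Section~\ref{S:portfolio} applies it to portfolios, and Section~\ref{S:examples} gives examples.

\section{Preliminaries}\label{S:prelim}

We write $\spann f:=\sup f-\inf f$. The letter $C$ denotes a positive constant which may change from line to line and never depends on the horizon or on the strategy. The relation $a_n\asymp b_n$ means that $C^{-1}\leq a_n/b_n\leq C$ for all large $n$.

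The market has $d$ assets and an observable factor $(Z_n)$, which is an irreducible Markov chain on a finite set. Let $R_{n+1}\in(0,\infty)^d$ be the vector of gross returns between $\tau_n$ and $\tau_{n+1}$. Given the information $\mathcal G_n$ available at $\tau_n$, the law of $(Z_{n+1},R_{n+1})$ depends only on $Z_n$. In the market of \citet{JS}, log-prices form a L\'evy process and the waiting times $\eta_n:=\tau_n-\tau_{n-1}$ are i.i.d.\ and independent of the prices. The returns are then i.i.d., so the factor is constant.

At $\tau_n$, the investor replaces the capital vector $\mathbf x_n\in\mathbb R_+^d$ by a $\mathcal G_n$-measurable vector $\mathbf y_n\in\mathbb R_+^d$. With commissions $c_i,h_i\in[0,1)$, a trade from $\mathbf x$ to $\mathbf y$ is self-financing if
\begin{equation}\label{eq:sf}
\sum_{j}(1+c_j)(\mathbf y_j-\mathbf x_j)^+=\sum_{i}(1-h_i)(\mathbf x_i-\mathbf y_i)^+.
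\end{equation}
Then $\mathbf x_{n+1}$ is the component-wise product of $\mathbf y_n$ and $R_{n+1}$. We set $W_n:=W(\tau_n-)=\Vert\mathbf x_n\Vert_1$ and normalise $W_0=1$. A unit of capital moved from asset $i$ to asset $j$ becomes
\[
s_{ij}:=\frac{1-h_i}{1+c_j}\quad(i\neq j),\qquad s_{ii}:=1.
\]
Note that $s_{ij}s_{jk}\leq s_{ik}$.

Next, we introduce the decision model. It has a finite state space $E$ and finitely many actions in each state. If action $a$ is taken in state $X_n=x$, then, given the past, the next state and the reward $(X_{n+1},\xi_{n+1})$ have a law $\nu_{x,a}$ on $E\times\mathbb R$. Strategies may be randomised and may use any additional information that leaves this conditional law unchanged. We set
\[
Y_n:=\xi_1+\dots+\xi_n,\qquad p_n(x,b):=\sup\bP_x[Y_n\geq b].
\]
The \emph{switching model} of the market describes an investor who holds one asset at a time. Its states are pairs $(z,i)$ of a factor value and an asset. Action $j\in\{1,\dots,d\}$ gives the reward $\ln s_{ij}+\ln R_{n+1,j}$ and leads to the state $(Z_{n+1},j)$.

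For $\gamma>0$, let $K_a(x,x'):=\int e^{\gamma\xi}\,\nu_{x,a}(\{x'\}\times d\xi)$. A \emph{phase} is a pair $(E',\pi)$, where $\pi$ assigns an action to each state of a non-empty set $E'\subset E$, and $E'$ is closed and irreducible under $\pi$. Its rate $\psi(\gamma)$ is the logarithm of the Perron root of $(K_{\pi(x)}(x,x'))_{x,x'\in E'}$. Let $\Lambda(\gamma)$ be the largest rate. A phase attaining it is called a \emph{leader} at $\gamma$, and $m:=\psi'(\gamma)$ is its \emph{slope}. We use the following conditions.
\begin{enumerate}[leftmargin=3em]
\item[($\mathcal A1$)] (Communication). Every state can be reached from every other state with positive probability under some strategy.
\item[($\mathcal A2$)] (Integrability). There is $\bar\gamma\in(0,\infty]$ such that $\int e^{u\xi}\,d\nu_{x,a}<\infty$ for all $x$, $a$ and $u\in(0,\bar\gamma)$.
\item[($\mathcal A3$)] (Simple crossing). At $\gamma$ there is exactly one leader, or there are exactly two and their slopes differ.
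\item[($\mathcal A4$)] (Non-degeneracy). Every leader at $\gamma$ satisfies $\psi''(\gamma)>0$.
\end{enumerate}

Conditions ($\mathcal A1$) and ($\mathcal A2$) are assumed throughout, and $\gamma\in(0,\bar\gamma)$ is fixed. Condition ($\mathcal A1$) is not a mixing assumption: a stationary rule may have several closed classes, as buy-and-hold does. It always holds in the switching model. Conditions ($\mathcal A3$) and ($\mathcal A4$) are discussed in Proposition~\ref{pr:generic}.

The rates $\psi$ are analytic and convex on $(0,\bar\gamma)$; see \citet{NN}. Hence the subdifferential $\partial\Lambda(\gamma)$ is the interval spanned by the slopes of the leaders, and
\[
I(\ell):=\sup_{u\in(0,\bar\gamma)}(u\ell-\Lambda(u))=\gamma\ell-\Lambda(\gamma),\qquad \ell\in\partial\Lambda(\gamma).
\]

We abbreviate $\Lambda:=\Lambda(\gamma)$. The risk-sensitive Bellman equation, in the multiplicative form of \citet{HM}, is
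\begin{equation}\label{eq:bellman}
V(x)=\max_a\ e^{-\Lambda}\sum_{x'\in E}K_a(x,x')V(x'),\qquad x\in E.
\end{equation}
Let $\mathcal V$ be the set of its positive solutions, and define
\[
D:=\sup_{V,V'\in\mathcal V}\spann(\ln V-\ln V'),\qquad \kappa:=\frac{D}{2\ln2},\qquad w_n:=e^{\gamma Y_n-n\Lambda}.
\]
For $V\in\mathcal V$, the process $w_nV(X_n)$ is a supermartingale under every strategy.

\section{Solutions to the Bellman equation}\label{S:bellman}

In this section we identify $D$ as the cost of a round trip between two leaders, and we show that leaving a leader causes a definite loss. Given $V\in\mathcal V$, an action is called \emph{conservative} at $x$ if it attains the maximum in \eqref{eq:bellman}.

\begin{lemma}\label{lm:basic}
The set $\mathcal V$ is non-empty. For $V,V'\in\mathcal V$, the following hold:
\begin{enumerate}[label=(\roman*)]
\item A phase is a leader if and only if all its actions are conservative for $V$. On the class of a leader, $V/V'$ is constant.
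\item The maximum of $V/V'$ is attained on the class of some leader.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $TV(x):=\max_a\sum_{x'}K_a(x,x')V(x')$. By Brouwer's theorem, the map $V\mapsto(V+TV)/\Vert V+TV\Vert_1$ has a fixed point in the unit simplex, so $TV=\rho V$ for some $\rho\geq0$. If $V(x)=0$, then $V$ vanishes at every possible successor of $x$, and hence everywhere by ($\mathcal A1$). Thus $V>0$ and $\rho>0$.

On the class of any phase we have $K_\pi V\leq\rho V$. Multiplying by the positive left Perron vector shows that $e^{\psi(\gamma)}\leq\rho$, with equality if and only if $K_\pi V=\rho V$ on the class. Equality holds on any recurrent class of a rule attaining the maximum in $TV$. So $\rho=e^\Lambda$ and $V\in\mathcal V$. The same argument applies to every element of $\mathcal V$. Since the right Perron vector is unique up to a factor, (i) follows.

For (ii), let $V/V'$ attain its maximum $\lambda$ at $x$, and let $a$ be conservative for $V$ at $x$. Then
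\[
V(x)=e^{-\Lambda}K_aV(x)\leq\lambda e^{-\Lambda}K_aV'(x)\leq\lambda V'(x)=V(x).
\]
Hence $V/V'=\lambda$ at all successors of $x$ under $a$. The set of maximisers is thus closed under a conservative rule, and by (i) it contains the class of a leader.
\end{proof}

For $V\in\mathcal V$, the \emph{tilted model} has the transition measures
\[
e^{\gamma\xi-\Lambda}\,\frac{V(x')}{V(x)}\,\nu_{x,a}(dx',d\xi).
\]
Their mass is at most one, with equality exactly for conservative actions. We regard the missing mass as killing. On the event of survival up to time $n$, the tilted law $\tP_x$ has density $w_nV(X_n)/V(x)$. By ($\mathcal A2$), $|\xi|$ has a finite exponential moment under each tilted transition.

We use three standard facts. First, in a finite decision model, the largest probability of reaching a given set satisfies the dynamic programming equation and is attained by a stationary rule \citep[Chapter~7]{Put}.

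Second, suppose that the tilted probability of surviving up to time $n$ with $\sigma\geq n$ decays geometrically, where $\sigma$ is a stopping time. Put $J_\sigma:=\sigma+\sum_{k\leq\sigma}|\xi_k|$. Applying the Cauchy--Schwarz inequality on each event $\{\sigma=n\}$ gives, for small $\delta>0$,
\begin{equation}\label{eq:J}
\bE_x\big[w_\sigma e^{\delta J_\sigma};\ \sigma<\infty\big]\leq C.
\end{equation}

Third, on a leader $(E_i,\pi_i)$ the tilted model is a Markov additive process without killing, whose law we denote by $\tP^i_x$. Its mean drift is $m_i$ and its asymptotic variance is $\sigma_i^2:=\psi_i''(\gamma)$ \citep{NN}. We have $\tE^i_x(Y_t-m_it)^2\leq Ct$. If $\sigma_i>0$, the Berry--Esseen theorem gives
\[
\sup_{u\in\mathbb R}\big|\tP^i_x[Y_t-m_it\leq u\sigma_i\sqrt t]-\Phi(u)\big|\leq Ct^{-1/2},\qquad x\in E_i,\ t\geq1,
\]
where $\Phi$ is the standard normal distribution function; see \citet{FHL}. If the chain has period $p>1$, condition on the first $t\bmod p$ steps and use the $p$-step chain. In particular,
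\begin{equation}\label{eq:conc}
\sup_{u\in\mathbb R}\tP^i_x[u\leq Y_t\leq u+1]\leq C(1+t)^{-1/2}.
\end{equation}
Also, for each $Q>0$ there is $H>0$ such that, for large $t$,
\begin{equation}\label{eq:window}
\tP^i_x[u\leq Y_t-m_it\leq u+H]\geq C^{-1}t^{-1/2},\qquad |u|\leq Q\sqrt t.
\end{equation}

Let $(E_1,\pi_1)$ and $(E_2,\pi_2)$ be leaders, and fix $x_i\in E_i$. With $\varsigma_i:=\min\{n\geq0\colon X_n=x_i\}$, define
\[
V_i(x):=\sup\bE_x[w_{\varsigma_i};\ \varsigma_i<\infty],\qquad \theta_1:=V_2(x_1),\qquad\theta_2:=V_1(x_2).
\]

\begin{lemma}\label{lm:transfer}
We have $V_i\in\mathcal V$ and $\theta_1\theta_2\leq1$. The supremum defining $V_i$ is attained by a stationary rule under which $\varsigma_i$ satisfies \eqref{eq:J}. If there are no other leaders, then
\begin{equation}\label{eq:D}
\theta_1\theta_2=e^{-D}=4^{-\kappa},
\end{equation}
and $D>0$ implies $E_1\cap E_2=\emptyset$.
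\end{lemma}

\begin{proof}
Fix $V\in\mathcal V$. Then $V_i(x)V(x_i)/V(x)$ is the largest probability of reaching $x_i$ alive in the tilted model. It is positive by ($\mathcal A1$), and it is attained by a stationary rule. Under this rule $x_i$ is accessible from every state, so the absorption time has a geometric tail and \eqref{eq:J} holds.

Dynamic programming gives \eqref{eq:bellman} for $V_i$ at every $x\neq x_i$. Moreover, $V_i\leq V/V(x_i)$, with equality on $E_i$, because the tilted leader reaches $x_i$ almost surely. Hence, at $x_i$, the right-hand side of \eqref{eq:bellman} for $V_i$ is at most $1=V_i(x_i)$, and the action $\pi_i(x_i)$ attains this value. So $V_i\in\mathcal V$.

The inequalities $V_i\leq V/V(x_i)$ give $\theta_1\leq V(x_1)/V(x_2)\leq1/\theta_2$ for all $V\in\mathcal V$. The two bounds are attained by $V_2$ and $V_1$. If there are no other leaders, Lemma~\ref{lm:basic} gives
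\[
\spann(\ln V-\ln V')=\Big|\ln\frac{V(x_1)}{V(x_2)}-\ln\frac{V'(x_1)}{V'(x_2)}\Big|,
\]
which proves \eqref{eq:D}. If the classes intersect, we may choose $x_1=x_2$, so that $D=0$.
\end{proof}

\begin{lemma}\label{lm:deviation}
Suppose that there is exactly one leader, or that there are exactly two and their classes are disjoint. Let $E_*$ be the union of the classes, and let $\tau:=\min\{n\geq1\colon X_n\in E_*\}$. There is $\delta>0$ such that $\tau$ satisfies \eqref{eq:J} uniformly over all strategies. Moreover, if $x\in E_i$ and the first action is not $\pi_i(x)$, then
\begin{equation}\label{eq:loss}
\bE_x[w_\tau V(X_\tau);\ \tau<\infty,\ X_\tau\in E_i]\leq(1-\delta)V(x),\qquad V\in\mathcal V.
\end{equation}
\end{lemma}

\begin{proof}
Let $B_0:=E\setminus E_*$. Let $B_{k+1}$ consist of the states of $B_0$ with a conservative action that leads to $B_k$ almost surely. These sets decrease and are constant from $k=|E|$ on. A non-empty limit would contain the class of a leader, so the limit is empty. By induction, the largest tilted probability of staying alive in $B_0$ for $k$ steps equals one exactly on $B_k$. For $k=|E|$ it is therefore smaller than one at every state. This gives a uniform geometric tail, and \eqref{eq:J} follows.

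For \eqref{eq:loss}, fix $x\in E_i$ and $a\neq\pi_i(x)$. After the first action $a$, the left-hand side is maximised by a stationary rule $\pi'$ on $B_0$. There are finitely many pairs $(x,a)$, so it suffices to exclude the value $V(x)$.

If this value is attained, the tilted process enters $E_*$ through $E_i$, alive, with probability one. Then all actions used on the way are conservative, and $E_i$ is accessible from all states visited. Use $a$ at $x$, $\pi_i$ on $E_i\setminus\{x\}$, and $\pi'$ on $B_0$. The states accessible from $x$ form a closed set, and $x$ is accessible from each of them. By Lemma~\ref{lm:basic}(i), this defines a leader which uses $a$ at $x$. No given leader does so, which is a contradiction.
\end{proof}

\section{Exact order of the optimal probability}\label{S:order}

We first bound the probability from above by constructing a supersolution, and then we give a strategy which matches the bound.

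\subsection{Upper bound}\label{S:upper}

For a positive function $g$, set
\[
G_n(x,y):=\sup\bE_x[w_n\,g(y+Y_n)].
\]
If $z\mapsto e^{\gamma z}g(z)$ is increasing, then
\begin{equation}\label{eq:cheb}
p_n(x,b)\leq e^{n\Lambda-\gamma b}\,G_n(x,-b)/g(0).
\end{equation}
Below, $t$ denotes the number of remaining steps, and $y$ denotes the reward collected so far minus the target.

\begin{lemma}\label{lm:comparison}
In the setting of Lemma~\ref{lm:deviation}, let $\ln g$ be Lipschitz. Suppose that a measurable function $U\geq0$ satisfies $U(t,y,x)\geq g(y)/C$ for $t\leq|E|$ and $x\in E_*$, and that
\begin{equation}\label{eq:super}
\bE_x[w_\tau U(t-\tau,y+Y_\tau,X_\tau);\ \tau\leq t]\leq U(t,y,x)
\end{equation}
for all $t\geq1$, $y\in\mathbb R$, $x\in E_*$ and all strategies. Then, with $x_1\in E_1$,
\[
G_n(x,y)\leq C\max_{0\leq k\leq2|E|}U(n+k,y,x_1),\qquad x\in E.
\]
\end{lemma}

\begin{proof}
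By ($\mathcal A1$), any state can be reached from any other in a fixed number of at most $|E|$ steps, with bounded rewards, on an event of probability at least $1/C$. Start at $x_1$ and try to reach $x$ in this way, in $k$ steps. If this succeeds, follow a given strategy for $n$ steps, and then try to reach $E_*$ in the same way.

Take the horizon $t:=k+n+|E|$, and let $\sigma$ be the first visit to $E_*$ at or after time $k+n$. Applying \eqref{eq:super} at the successive visits to $E_*$ before $\sigma$ gives
\[
U(t,y,x_1)\geq\bE_{x_1}[w_\sigma U(t-\sigma,y+Y_\sigma,X_\sigma);\ \sigma\leq t].
\]
When both attempts succeed, $0\leq t-\sigma\leq|E|$, and the added steps change $w$ and $g$ by bounded factors. So the right-hand side is at least $C^{-1}\bE_x[w_ng(y+Y_n)]$, computed for the given strategy.
\end{proof}

For a leader with slope $m_i$, put
\[
N_i(t,y):=1+t+(y+m_it)^2.
\]
This is the typical size of $1+(y+Y_t)^2$ if the leader is followed to the end.

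\begin{lemma}\label{lm:log}
Let $\sigma_i>0$. Uniformly in $t\geq0$, $y\in\mathbb R$, $x\in E_i$ and $u\geq0$, we have
\[
\tE^i_x[1+(y+Y_t)^2]\leq CN_i,\qquad \tP^i_x\big[1+(y+Y_t)^2<e^{-u}N_i\big]\leq Ce^{-u/3}.
\]
\end{lemma}

\begin{proof}
The first bound follows from the variance estimate. For the second, let $z:=y+m_it$ and $r:=(e^{-u}N_i)^{1/2}$. We may assume that $u\geq3$ and $r>1$. If $z^2\leq e^{u/3}(1+t)$, then $r^2\leq2e^{-2u/3}(1+t)$, and \eqref{eq:conc} bounds the probability by $Cr(1+t)^{-1/2}\leq Ce^{-u/3}$. Otherwise $r\leq|z|/2$, and Chebyshev's inequality bounds it by $C(1+t)/z^2\leq Ce^{-u/3}$.
\end{proof}

\begin{proposition}\label{pr:upper}
Assume \textup{($\mathcal A1$)--($\mathcal A4$)}. For all sufficiently large $L$, the following bounds hold uniformly in $x\in E$, $y\in\mathbb R$ and $n\geq2$:
\begin{enumerate}[label=(\roman*)]
\item If there are two leaders and $g(z)=(L+\ln(1+z^2))^{-\kappa}$, then $G_n(x,y)\leq C(\ln n)^{-\kappa}$.
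\item If there is one leader and $g(z)=(L^2+z^2)^{-1}$, then $G_n(x,y)\leq Cn^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $f_i(t,y,x):=\tE^i_x\,g(y+Y_t)$ for $x\in E_i$.

(i) If $\kappa=0$, the claim follows from the supermartingale property of $w_nV(X_n)$. Let $\kappa>0$, so that $E_1$ and $E_2$ are disjoint. We show that
\[
U(t,y,x):=\sqrt{\theta_i}\,V_i(x)f_i(t,y,x),\qquad x\in E_i,
\]
satisfies \eqref{eq:super}. Set $M_i:=L+\ln N_i(t,y)$. In Steps 1--3, the constants do not depend on $L\geq1$.

\medskip
\textsc{Step 1.} We estimate $f_i$. If $M,M'\geq1$, $\rho\geq0$ and $M-M'\leq\rho$, then
\begin{equation}\label{eq:elem}
\frac{M}{M'}\leq1+\rho,\qquad \Big(\frac M{M'}\Big)^\kappa\leq1+\frac{\kappa\rho(1+\rho)^{\kappa+1}}{M}.
\end{equation}
The second inequality follows from the mean value theorem and the bound $M/M'-1\leq(\rho/M)(M/M')$.

Apply \eqref{eq:elem} with $M=M_i$, $M'=L+\ln(1+(y+Y_t)^2)$ and $\rho=(M-M')^+$. By Lemma~\ref{lm:log}, every moment of $\rho$ is bounded, so $M_i^\kappa f_i\leq1+C/M_i$. Jensen's inequality and the same lemma give $f_i\geq(M_i+C)^{-\kappa}$. Thus
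\begin{equation}\label{eq:f}
|M_i^\kappa f_i(t,y,x)-1|\leq C/M_i.
\end{equation}
On $\{\tau\leq t\}$ we have $N_k(t,y)\leq C(1+J_\tau)^2N_k(t-\tau,y+Y_\tau)$ for $k=1,2$. Combining \eqref{eq:elem} and \eqref{eq:f}, we get, when $X_\tau\in E_k$,
\begin{equation}\label{eq:fshift}
f_k(t-\tau,y+Y_\tau,X_\tau)\leq M_k^{-\kappa}\big(1+Ce^{\delta J_\tau}/M_k\big),
\end{equation}
where $M_k$ is still evaluated at $(t,y)$.

\medskip
\textsc{Step 2.} We compare the two leaders. Let $\{i,j\}=\{1,2\}$. Since $y+m_it$ and $y+m_jt$ differ by at most $Ct$, we have $N_i\leq CN_j^2$. Therefore
\[
M_i\leq2M_j-L+C.
\]
For large $L$, this and the symmetric inequality give $1/2\leq M_i/M_j\leq2$ and
\begin{equation}\label{eq:slack}
\varepsilon:=1-\Big(\frac{M_i}{2M_j}\Big)^\kappa\geq\min(1,\kappa)\,\frac{L-C}{2M_j}\geq\min(1,\kappa)\,\frac{L}{8M_i}.
\end{equation}

\medskip
\textsc{Step 3.} We prove \eqref{eq:super} at $x\in E_i$, conditionally on the first action. If this action is $\pi_i(x)$, then $\tau=1$, and \eqref{eq:super} is an equality by the Markov property. Otherwise, put
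\[
\alpha:=\frac{\bE_x[w_\tau V_i(X_\tau);\,\tau<\infty,\,X_\tau\in E_i]}{V_i(x)},\qquad
\alpha':=\frac{\bE_x[w_\tau V_j(X_\tau);\,\tau<\infty,\,X_\tau\in E_j]}{V_i(x)}.
\]
We have $V_j=\theta_iV_i$ on $E_i$, so the supermartingale property of $w_nV_j(X_n)$ gives $\alpha+\alpha'/\theta_i\leq1$. Also, $\alpha\leq1-\delta$ by \eqref{eq:loss}. A convex combination of these inequalities yields
\begin{equation}\label{eq:comb}
\alpha+(1-\varepsilon)\alpha'/\theta_i\leq1-\delta\varepsilon.
\end{equation}
By \eqref{eq:D}, we have $2^\kappa=(\theta_1\theta_2)^{-1/2}$, and hence
\[
\sqrt{\theta_j/\theta_i}\,(M_i/M_j)^\kappa=(1-\varepsilon)/\theta_i.
\]
Using \eqref{eq:fshift}, \eqref{eq:J}, \eqref{eq:f} and then \eqref{eq:comb}, we find that the ratio of the left-hand side of \eqref{eq:super} to its right-hand side is at most
\[
\frac{\alpha+(1-\varepsilon)\alpha'/\theta_i+C/M_i}{1-C/M_i}\leq\frac{1-\delta\varepsilon+C/M_i}{1-C/M_i}.
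\]
By \eqref{eq:slack}, this is at most one for large $L$, uniformly in $(t,y)$.

Fix such an $L$. Since $\ln g$ is Lipschitz, $U\geq g/C$ for $t\leq|E|$. By \eqref{eq:f}, we have $U(t,y,x)\leq C(\ln t)^{-\kappa}$ for $t\geq2$. Lemma~\ref{lm:comparison} now gives (i).

\medskip
(ii) Fix $V\in\mathcal V$ and let $U:=Vf_1$. The function $\ln g$ has Lipschitz constant $1/L$. Conditioning on all steps but the last, we get, for large $L$,
\[
|\ln f_1(t,y,x)-\ln f_1(t',y',x)|\leq(C/L)(|t-t'|+|y-y'|),
\]
with $C$ independent of $L$. If $\sigma$ is the hitting time of $x'\in E_1$, then, for every $k$,
\[
f_1(t,y,x)\geq e^{-Ck/L}f_1(t+k,y,x)\geq e^{-2Ck/L}\,\tE^1_x\big[e^{-C|Y_\sigma|/L};\,\sigma\leq k\big]f_1(t,y,x').
\]
Letting $L\to\infty$ and then $k\to\infty$ shows that $f_1(t,y,x')/f_1(t,y,x)\to1$ uniformly as $L\to\infty$.

If the first action is $\pi_1(x)$, then \eqref{eq:super} is again an equality. Otherwise, by Lemma~\ref{lm:deviation}, the ratio of its two sides is at most
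\[
(1+o(1))\,\frac{\bE_x[w_\tau V(X_\tau)e^{CJ_\tau/L};\,\tau<\infty]}{V(x)}\leq1-\delta+o(1),\qquad L\to\infty,
\]
uniformly over the strategies. So \eqref{eq:super} holds for large $L$. Finally, summing \eqref{eq:conc} over unit intervals gives $f_1\leq C(1+t)^{-1/2}$, and Lemma~\ref{lm:comparison} applies.
\end{proof}

\subsection{Lower bound}\label{S:lower}

In this subsection we fix two leaders with $m_1<m_2$; further leaders are allowed. To a pair $(t,y)$ we assign the \emph{plan}
\[
u_1:=\frac{y+m_2t}{m_2-m_1},\qquad u_2:=-\frac{y+m_1t}{m_2-m_1}.
\]
Then $u_1+u_2=t$ and $y+m_1u_1+m_2u_2=0$. Thus $u_i$ is the time to be spent with leader $i$ in order to meet the target if there is no noise. The plan is updated as $(t,y)$ evolves.

\begin{lemma}\label{lm:stage}
Let $\{i,j\}=\{1,2\}$ and $1\leq v''\leq v'\leq v$. Suppose that the process starts at $x_i$, with
\[
v''\leq u_i\leq2v,\qquad|u_j-v'|\leq v'/4.
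\]
Then there are a strategy, a stopping time $\sigma$ and an event $\Gamma$ determined by time $\sigma$ such that
\[
\bE_{x_i}[w_\sigma;\Gamma]\geq\theta_i\big(1-Cv/v'^2-Cve^{-v''/C}\big).
\]
On $\Gamma$ we have $\sigma\leq t$ and $X_\sigma=x_j$, and the plan at time $\sigma$ satisfies
\[
v'/2\leq u_j\leq2v',\qquad|u_i-v''|\leq v''/4.
\]
\end{lemma}

\begin{proof}
Follow $\pi_i$ until the first visit to $x_i$ at which $u_i\leq v''$. Then move to $x_j$ by the rule from Lemma~\ref{lm:transfer}, and let $\sigma$ be the arrival time.

When paths are weighted by $w$, the excursions from $x_i$ are i.i.d.\ under a probability law. The final transfer is independent of them and has total mass $\theta_i$; we normalise it. All durations and rewards have exponential moments. If an excursion has duration $T$ and reward $\Xi$, it changes $u_j$ by $\pm(\Xi-m_iT)/(m_2-m_1)$, which has mean zero.

Generate $\lceil3v\rceil$ excursions and one transfer. By Kolmogorov's inequality and a union bound, the following two statements hold outside an event of probability at most $Cv/v'^2+Cve^{-v''/C}$. The partial sums of the changes of $u_j$ over the excursions stay in $[-v'/8,v'/8]$. No single excursion, and not the transfer either, changes $u_1$ or $u_2$ by more than $v''/8$.

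Each excursion lasts at least one step and $u_i=t-u_j$. After $\lceil3v\rceil$ excursions we would therefore have $u_i\leq2v-3v+v'/8<0$, so the stopping rule acts by then. At that moment $7v''/8\leq u_i\leq v''$. After the transfer, $|u_i-v''|\leq v''/4$ and $|u_j-v'|\leq v'/2$. The remaining time $u_1+u_2$ is positive, so $\sigma\leq t$. We take for $\Gamma$ the event that these conclusions hold.
\end{proof}

\begin{proposition}\label{pr:lower}
Suppose that $\sigma_1,\sigma_2>0$, and define $\kappa'\geq0$ by $4^{-\kappa'}=\theta_1\theta_2$. Let $\ell\in[m_1,m_2]$ and $b_n=n\ell+O(1)$. Then, for all $x\in E$ and large $n$,
\[
p_n(x,b_n)\geq C^{-1}e^{-nI(\ell)}(\ln n)^{-\kappa'}.
\]
\end{proposition}

\begin{proof}
For a constant $B$ chosen below, let $q(t,y,x):=e^{-t\Lambda-\gamma y}p_t(x,-y-B)$. Dynamic programming gives, for every strategy and stopping time $\sigma$,
\begin{equation}\label{eq:dp}
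q(t,y,x)\geq\bE_x[w_\sigma\,q(t-\sigma,y+Y_\sigma,X_\sigma);\ \sigma\leq t].
\end{equation}
We have to show that $q(n,-b_n-B,x)\geq C^{-1}(\ln n)^{-\kappa'}$.

\medskip
\textsc{Step 1.} We reduce to a start at some $x_i$ with $u_1\asymp u_2\asymp s$, where $s=n$ or $s=\sqrt n$. By ($\mathcal A1$) and \eqref{eq:dp}, moving to $x_i$ costs a constant factor and changes $(t,y)$ by $O(1)$. If $m_1<\ell<m_2$, this gives the claim with $s=n$.

If $\ell=m_i$, move to $x_i$, where $u_j=O(1)$. Follow $\pi_i$ until the first visit to $x_i$ at which at most $3\sqrt n$ steps remain. By the central limit theorem and the exponential tails of the excursions, with tilted probability at least $1/C$ we then have $\sqrt n\leq u_j\leq2\sqrt n$ and $t\geq5\sqrt n/2$. This gives the claim with $s=\sqrt n$.

\medskip
\textsc{Step 2.} We choose the scales. Let $v_1$ be the current value of $u_j$, and define $v_0$ and $v_2,v_3,\ldots$ by
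\[
v_{k+1}=\sqrt{v_k}\,\ln v_k.
\]
Let $v_*$ be a large constant, and let $k_*$ be the first index with $v_{k_*}\leq v_*$. The numbers $l_k:=\ln v_k$ satisfy $l_{k+1}=l_k/2+\ln l_k\leq3l_k/4$ for $k<k_*$. Hence $\sum_{k<k_*}(\ln l_k)/l_k\leq C$, and
\[
1\leq l_{k_*}=2^{-k_*}l_0\prod_{k<k_*}\Big(1+\frac{2\ln l_k}{l_k}\Big)\leq C\,2^{-k_*}\ln n.
\]
So $2^{k_*}\leq C\ln n$.

\medskip
\textsc{Step 3.} Apply Lemma~\ref{lm:stage} with $(v,v',v'')=(v_k,v_{k+1},v_{k+2})$ for $k=0,\dots,k_*-1$, alternating the leaders. Its hypothesis holds at $k=0$ for large $n$. If $v_*$ is large, the conclusion of each stage implies the hypothesis of the next one. Since $v_{k+2}\geq v_k^{1/4}$, the error terms add up to at most
\[
\sum_{k<k_*}\Big(\frac{C}{l_k^2}+Cv_ke^{-v_k^{1/4}/C}\Big)\leq\frac12
\]
for large $v_*$.

After the last stage, $t$ and $|y|$ are bounded by constants depending only on $v_*$. Choose $B$ so large that $p_t(x,-y-B)\geq1/2$ on this bounded set. Then $q\geq1/C$ there. The factors $\theta_1$ and $\theta_2$ alternate, so \eqref{eq:dp} gives
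\[
q(n,-b_n-B,x)\geq C^{-1}(\theta_1\theta_2)^{k_*/2}=C^{-1}2^{-\kappa'k_*}\geq C^{-1}(\ln n)^{-\kappa'}.\qedhere
\]
\end{proof}

\subsection{The main theorem}

We now combine the two bounds.

\begin{theorem}\label{th:main}
Assume \textup{($\mathcal A1$)--($\mathcal A4$)} at $\gamma\in(0,\bar\gamma)$. Let $\ell\in\partial\Lambda(\gamma)$ and $b_n=n\ell+O(1)$. Then, for every $x\in E$,
\[
p_n(x,b_n)\asymp
\begin{cases}
e^{-nI(\ell)}\,n^{-1/2}&\text{if there is one leader},\\
e^{-nI(\ell)}\,(\ln n)^{-D/(2\ln2)}&\text{if there are two leaders}.
\end{cases}
\]
In particular, with two leaders, $p_n(x,b_n)\asymp e^{-nI(\ell)}$ if and only if the positive solution to \eqref{eq:bellman} is unique up to a factor.
\end{theorem}

\begin{proof}
Both functions $g$ in Proposition~\ref{pr:upper} satisfy
\begin{equation}\label{eq:g}
|g'|+|g''|\leq(C/L)\,g,
\end{equation}
with $C$ independent of $L\geq1$. So $e^{\gamma z}g(z)$ is increasing for large $L$, and \eqref{eq:cheb} gives the upper bounds.

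With two leaders, the lower bound follows from Proposition~\ref{pr:lower} and \eqref{eq:D}. With one leader, we have $\ell=m_1$. Move to $E_1$ and follow $\pi_1$. By \eqref{eq:window},
\[
\bP_x[Y_n\geq b_n]\geq e^{n\Lambda-\gamma(b_n+H)}\,\bE_x[w_n;\ b_n\leq Y_n\leq b_n+H]\geq C^{-1}e^{-nI(\ell)}n^{-1/2}.\qedhere
\]
\end{proof}

The next result shows that, generically, the theorem covers every target in $\bigcup_{\gamma\in(0,\bar\gamma)}\partial\Lambda(\gamma)$.

\begin{proposition}\label{pr:generic}
Assume \textup{($\mathcal A1$)} and \textup{($\mathcal A2$)}, and suppose that under no $\nu_{x,a}$ is the reward a function of the next state. Add a constant $\epsilon_{x,a}$ to the reward of each pair $(x,a)$. Then, for Lebesgue-almost every vector $\epsilon$, conditions \textup{($\mathcal A3$)} and \textup{($\mathcal A4$)} hold at every $\gamma\in(0,\bar\gamma)$.
\end{proposition}

\begin{proof}
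The asymptotic variance of a tilted phase is the variance of $\Xi-mT$ over an excursion, divided by the mean duration. It is positive, because the reward $\Xi$ is not determined by the sequence of states. This gives ($\mathcal A4$).

The rate of a phase is smooth in $(\gamma,\epsilon)$. Its gradient in $\epsilon$ is $\gamma\mu$, where $\mu$ is the stationary law of the state--action pair in the tilted phase. By irreducibility, the support of $\mu$ for one phase cannot contain the support for a different phase. So the vectors $\mu$ of different phases are distinct, and no three of them are collinear.

For distinct phases, it follows that $\psi_1-\psi_2$ and $(\psi_1-\psi_2,\psi_1-\psi_3)$ are submersions in $\epsilon$. By the parametric transversality theorem \citep[Chapter~2]{GP}, for almost every $\epsilon$, zero is a regular value of each of these finitely many maps as a function of $\gamma$. Thus two rates can meet only with different slopes, and three rates never meet.
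\end{proof}

\section{Portfolios with proportional transaction costs}\label{S:portfolio}

In this section we return to problem \eqref{eq:Pn}, in which all long-only portfolios are allowed. The symbols $\Lambda$, $I$ and $D$ refer to the switching model. We first represent a portfolio as an average of switching strategies, by following a randomly chosen unit of capital.

\begin{lemma}\label{lm:tag}
For every self-financing strategy there is a randomised strategy in the switching model, with a random initial asset, such that $W_n=\bE[e^{Y_n}\mid\mathcal G_\infty]$ for all $n$. It switches only at times when the portfolio is rebalanced.
\end{lemma}

\begin{proof}
For a trade from $\mathbf x$ to $\mathbf y$, let $\Sigma$ be the common value in \eqref{eq:sf}. With the convention $0/0=0$, put
\[
\Pi_{ij}:=\frac{(\mathbf x_i-\mathbf y_i)^+}{\mathbf x_i}\cdot\frac{(1+c_j)(\mathbf y_j-\mathbf x_j)^+}{\Sigma}\quad(i\neq j),\qquad\Pi_{ii}:=1-\frac{(\mathbf x_i-\mathbf y_i)^+}{\mathbf x_i}.
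\]
No asset is both bought and sold, so $\Pi$ is a stochastic matrix. By \eqref{eq:sf},
\[
\sum_i\mathbf x_i\Pi_{ij}s_{ij}=\mathbf x_j-(\mathbf x_j-\mathbf y_j)^++(\mathbf y_j-\mathbf x_j)^+=\mathbf y_j.
\]
Using independent randomisation, draw the initial asset $\iota_0$ with probabilities $\mathbf x_0$. At time $\tau_n$, draw $\iota_{n+1}$ from row $\iota_n$ of the matrix of the current trade. Induction gives $\bE[e^{Y_n}1_{\{\iota_n=i\}}\mid\mathcal G_\infty]=\mathbf x_{n,i}$, and it remains to sum over $i$.
\end{proof}

By Jensen's inequality, for $\gamma\geq1$ the number $\Lambda(\gamma)$ is also the optimal growth rate of $\bE W_n^\gamma$ over all portfolios. The indicator of success is not convex in wealth, but the test functions of Proposition~\ref{pr:upper} give convex majorants of it.

\begin{theorem}\label{th:portfolio}
Let $\gamma\in(1,\bar\gamma)$, and suppose that the switching model satisfies \textup{($\mathcal A2$)--($\mathcal A4$)}. Then, for every $\ell\in\partial\Lambda(\gamma)$, every initial factor value and every initial portfolio,
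\[
P_n(\ell)\asymp
\begin{cases}
e^{-nI(\ell)}\,n^{-1/2}&\text{if there is one leader},\\
e^{-nI(\ell)}\,(\ln n)^{-D/(2\ln2)}&\text{if there are two leaders}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Moving all capital into one asset retains at least the fraction $\min s_{ij}$. So the lower bounds follow from Theorem~\ref{th:main}.

For the upper bounds, take $g$ from Proposition~\ref{pr:upper} and put $F(W):=W^\gamma g(\ln W)$. Then
\[
F''(W)=W^{\gamma-2}\big(\gamma(\gamma-1)g+(2\gamma-1)g'+g''\big)(\ln W).
\]
Since $\gamma>1$, inequality \eqref{eq:g} shows that $F$ is increasing and convex for large $L$. By Lemma~\ref{lm:tag} and Jensen's inequality,
\[
F(1)\,\bP[\ln W_n\geq n\ell]\leq\bE F(W_ne^{-n\ell})\leq\bE F(e^{Y_n-n\ell})\leq e^{-nI(\ell)}\max_xG_n(x,-n\ell).
\]
Proposition~\ref{pr:upper} completes the proof.
\end{proof}

From now on the returns are i.i.d., as in \citet{JS}. We write $\psi_i(u):=\ln\bE R_{1,i}^u$, assume that these functions are finite on $(0,\bar\gamma)$, and put $m_i:=\psi_i'(\gamma)$. If $\varphi_i$ is the Laplace exponent of the $i$th log-price, then $\psi_i(u)=\ln\bE e^{\eta_1\varphi_i(u)}$. So the set of assets maximising $\psi_i(\gamma)$ does not depend on the law of the waiting times.

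\begin{corollary}\label{cor:levy}
Let the returns be i.i.d.\ and $\gamma\in(1,\bar\gamma)$. Then $\Lambda=\max_i\psi_i$. Suppose that the assets attaining this maximum at $\gamma$ have non-constant returns.
\begin{enumerate}[label=(\roman*)]
\item If only asset $1$ attains it, then $P_n(m_1)\asymp e^{-nI(m_1)}n^{-1/2}$.
\item If exactly assets $1$ and $2$ attain it and $m_1<m_2$, then $P_n(\ell)\asymp e^{-nI(\ell)}(\ln n)^{-\kappa}$ for every $\ell\in[m_1,m_2]$, with $\kappa$ given by \eqref{eq:kappa_costs}.
\end{enumerate}
\end{corollary}

\begin{proof}
A phase is a cycle of assets, and its rate is the average of $\gamma\ln s_{ij}+\psi_j(\gamma)$ along the cycle. Hence $\Lambda=\max_i\psi_i$. In case (i), the only leader holds asset $1$ forever, and Theorem~\ref{th:portfolio} applies.

In case (ii), the function $i\mapsto s_{i2}^\gamma$ solves \eqref{eq:bellman}, because $s_{ij}s_{j2}\leq s_{i2}$. So $\theta_1\leq s_{12}^\gamma$, and a direct switch gives equality. Likewise $\theta_2=s_{21}^\gamma$. If $s_{12}s_{21}<1$, the only leaders hold asset $1$ or asset $2$ forever, and we use Theorem~\ref{th:portfolio} and \eqref{eq:D}. If $s_{12}s_{21}=1$, then $\kappa=0$. The lower bound then follows from Proposition~\ref{pr:lower}, and the upper bound from $\bE W_n^\gamma\leq Ce^{n\Lambda}$.
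\end{proof}

Finally, we determine how many trades are needed. Let $T_n$ be the number of times among $\tau_1,\dots,\tau_{n-1}$ at which the portfolio is rebalanced. Let $P_n^{(k)}(\ell)$ be the supremum in \eqref{eq:Pn} over strategies with $T_n\leq k$.

\begin{theorem}\label{th:trades}
In the setting of Corollary~\ref{cor:levy}(ii), let $m_1<\ell<m_2$.
\begin{enumerate}[label=(\roman*)]
\item For every fixed $k\geq1$, we have $P_n^{(k)}(\ell)\asymp e^{-nI(\ell)}n^{-2^{-k}}$.
\item For every $r>0$ there is $C$ such that, for all strategies, all $k\geq0$ and all large $n$,
\[
\bP[\ln W_n\geq n\ell,\ T_n\leq k]\leq C\,(2^k/\ln n)^r\,P_n(\ell).
\]
The order of $P_n(\ell)$ is attained by strategies with $T_n\leq\log_2\ln n+C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For the lower bound, move to asset $1$ at time $\tau_0$. Let $v_1$ be the resulting value of $u_2$, so that $v_1\asymp n$. Define the other scales by $v_{p+1}=Q\sqrt{v_p}$, with a large constant $Q$. Apply Lemma~\ref{lm:stage} $k$ times, using a direct switch as the transfer. For large $n$, each stage has weight at least $\theta_i/2$.

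After these stages we hold an asset $i$, with $t\asymp v_k\asymp n^{2^{1-k}}$ and $|y+m_it|\leq C\sqrt t$. Keep it until the end. By \eqref{eq:window}, the final reward lies in a bounded window above the target with weight at least $C^{-1}t^{-1/2}\asymp n^{-2^{-k}}$.

For the upper bound, take $g(z)=(L^2+z^2)^{-1}$ with $L$ large. Let $G^{(k)}(t,y,j)$ be the supremum of $\bE[w_tg(y+Y_t)]$ over switching strategies that start in asset $j$ and switch at most $k$ times. Put $O:=1+t+|y|$ and $\beta_k:=2^{-k-1}$, and note that $O/C\leq N_j\leq CO^2$ for $j=1,2$. We show by induction that $G^{(k)}\leq CO^{-\beta_k}$ and that, for $k\geq1$,
\begin{equation}\label{eq:ind}
G^{(k)}(t,y,j)\leq
\begin{cases}
CN_j^{-\beta_k},&j\in\{1,2\},\\
CO^{-\beta_{k-1}},&j\notin\{1,2\}.
\end{cases}
\end{equation}
The constants may depend on $k$.

First let $j\notin\{1,2\}$. Holding $j$ for $s$ steps has total weight $e^{-s(\Lambda-\psi_j(\gamma))}$, and it divides $O$ by at most $1+s+|Y_s|$. Summing over $s$ shows that stopping with a payoff at most $CO^{-\beta}$, where $\beta\leq1/2$, has value at most $CO^{-\beta}$. This gives both the case $k=0$ and the induction step for such $j$.

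Now let $j\in\{1,2\}$. Then $G^{(0)}=\tE^jg(y+Y_t)\leq CO^{-1/2}$. This follows from \eqref{eq:conc} if $|y|\leq(2|m_j|+1)(1+t)$, and from Chebyshev's inequality otherwise. For $k\geq1$, the payoff at the first switch, or at the horizon, is at most $CO^{-\beta_{k-1}}\leq CN_j^{-\beta_k}$. Since $\beta_k\leq1/4<1/3$, Lemma~\ref{lm:log} and Jensen's inequality give
\[
C^{-1}N_j^{-\beta_k}\leq\tE^j\big[(1+(y+Y_t)^2)^{-\beta_k}\big]\leq CN_j^{-\beta_k}.
\]
The middle expression, as a function of the current $(t,y)$, is a tilted martingale while $j$ is held. Optional stopping proves \eqref{eq:ind}, which in turn implies $G^{(k)}\leq CO^{-\beta_k}$.

After the trade at $\tau_0$, we have $t=n$ and $y=-n\ell+O(1)$. Thus $N_1\asymp N_2\asymp n^2$, and both bounds in \eqref{eq:ind} have order $n^{-2^{-k}}$. Lemma~\ref{lm:tag} transfers this to portfolios, as in Theorem~\ref{th:portfolio}.

(ii) Modify the switching model by subtracting $(r/\gamma)\ln2$ from the reward at each switch, and denote the new total reward by $Y_n'$. As in Corollary~\ref{cor:levy}, this model has exactly two leaders, the same $\Lambda$, and the exponent $\kappa+r$. Let $F$ be its convex test function from the proof of Theorem~\ref{th:portfolio}.

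The event $\{T_n\leq k\}$ belongs to $\mathcal G_\infty$, and on it $Y_n\leq Y_n'+(k+1)(r/\gamma)\ln2$. Lemma~\ref{lm:tag} and Proposition~\ref{pr:upper}(i) give
\[
F(1)\,\bP[\ln W_n\geq n\ell,\ T_n\leq k]\leq\bE F\big(2^{(k+1)r/\gamma}e^{Y_n'-n\ell}\big)\leq C\,2^{kr}e^{-nI(\ell)}(\ln n)^{-\kappa-r}.
\]
By Corollary~\ref{cor:levy}, this is the stated inequality. The strategy of Proposition~\ref{pr:lower}, which may stop trading once a stage fails, makes at most $k_*\leq\log_2\ln n+C$ switches after $\tau_0$.
\end{proof}

\section{Examples}\label{S:examples}

The first example shows that the logarithmic regime occurs for ordinary market parameters. The second shows that it does not need an explicit fee.

\begin{example}[Black--Scholes prices]
Take two stocks with expected rates of return $\mu_1>\mu_2$, volatilities $0<\varrho_1<\varrho_2$ and any correlation. Then $\varphi_i(u)=u\mu_i+u(u-1)\varrho_i^2/2$. The two functions cross transversally at
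\[
\gamma=1+\frac{2(\mu_1-\mu_2)}{\varrho_2^2-\varrho_1^2}>1.
\]
For $\eta_n\equiv1$, the slopes are $m_i=\mu_i+(\gamma-1/2)\varrho_i^2$.

Let $\mu_1=0.08$, $\varrho_1=0.2$, $\mu_2=0.05$ and $\varrho_2=0.4$, and let all commissions equal $c$. Then $\gamma=3/2$, $\Lambda(\gamma)=0.135$ and $[m_1,m_2]=[0.12,0.21]$. For every target in this interval, Corollary~\ref{cor:levy} gives
\[
P_n(\ell)\asymp e^{-n(1.5\,\ell-0.135)}\,(\ln n)^{-\kappa},\qquad\kappa=\frac32\log_2\frac{1+c}{1-c}.
\]
For $\ell\in(0.10,0.12)$ and for $\ell>0.21$, the prefactor is $n^{-1/2}$. Adding a bank account with interest rate below $\mu_1$ changes none of these orders. If the waiting times are exponential with rate $\lambda>0.135$, then $\gamma$ and $\kappa$ stay the same, and the interval $[0.12,0.21]$ is divided by $\lambda-0.135$.
\end{example}

\begin{example}[Set-up times]
A machine works in one of two modes. In mode $i$ it earns i.i.d.\ non-constant rewards, whose cumulant generating function $\psi_i$ is finite on $(0,\infty)$. A change of mode is free, but it takes one period with zero reward. Suppose that $\psi_1(\gamma)=\psi_2(\gamma)>0$ and $m_1<m_2$.

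The only other phase changes the mode in every period and has rate zero, so there are exactly two leaders. The best transfer is an immediate change, and hence $\theta_1=\theta_2=e^{-\Lambda(\gamma)}$. By Theorem~\ref{th:main},
\[
p_n(x,n\ell)\asymp e^{-nI(\ell)}(\ln n)^{-\Lambda(\gamma)/\ln2},\qquad\ell\in[m_1,m_2].
\]
\end{example}

\begin{thebibliography}{99}

\bibitem[Akian and Gaubert(2003)]{AG} Akian, M. and Gaubert, S. (2003), Spectral theorem for convex monotone homogeneous maps, and ergodic control, \emph{Nonlinear Anal.} 52, 637--679.

\bibitem[Armstrong and Zeitouni(2016)]{AZ} Armstrong, S. N. and Zeitouni, O. (2016), Local asymptotics for controlled martingales, \emph{Ann. Appl. Probab.} 26, 1467--1494.

\bibitem[Bahadur and Ranga Rao(1960)]{BR} Bahadur, R. R. and Ranga Rao, R. (1960), On deviations of the sample mean, \emph{Ann. Math. Statist.} 31, 1015--1027.

\bibitem[Bartroff(2006)]{Bar} Bartroff, J. (2006), Optimal multistage sampling in a boundary-crossing problem, \emph{Sequential Anal.} 25, 59--84.

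\bibitem[Cesa-Bianchi et~al.(2013)]{CDS} Cesa-Bianchi, N., Dekel, O. and Shamir, O. (2013), Online learning with switching costs and other adaptive adversaries, \emph{Adv. Neural Inf. Process. Syst.} 26.

\bibitem[Ferr\'e et~al.(2012)]{FHL} Ferr\'e, D., Herv\'e, L. and Ledoux, J. (2012), Limit theorems for stationary Markov processes with $L^2$-spectral gap, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48, 396--423.

\bibitem[Guillemin and Pollack(1974)]{GP} Guillemin, V. and Pollack, A. (1974), \emph{Differential Topology}, Prentice-Hall.

\bibitem[Hata et~al.(2010)]{HNS} Hata, H., Nagai, H. and Sheu, S.-J. (2010), Asymptotics of the probability minimizing a ``down-side'' risk, \emph{Ann. Appl. Probab.} 20, 52--89.

\bibitem[Howard and Matheson(1972)]{HM} Howard, R. A. and Matheson, J. E. (1972), Risk-sensitive Markov decision processes, \emph{Management Sci.} 18, 356--369.

\bibitem[Jelito and Stettner(2026)]{JS} Jelito, D. and Stettner, {\L}. (2026), Long-run risk-sensitive portfolio optimisation with proportional transaction costs and log L\'evy asset prices, arXiv:2608.18676.

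\bibitem[Jeon et~al.(2026)]{JKO} Jeon, J., Kim, T. and Oh, J. (2026), Long horizon portfolio choice with two illiquid stocks under CRRA utility, arXiv:2612.21561.

\bibitem[Kontoyiannis and Meyn(2003)]{KM} Kontoyiannis, I. and Meyn, S. P. (2003), Spectral theory and limit theorems for geometrically ergodic Markov processes, \emph{Ann. Appl. Probab.} 13, 304--362.

\bibitem[Nagai(2012)]{Nag} Nagai, H. (2012), Downside risk minimization via a large deviations approach, \emph{Ann. Appl. Probab.} 22, 608--669.

\bibitem[Ney and Nummelin(1987)]{NN} Ney, P. and Nummelin, E. (1987), Markov additive processes I. Eigenvalue properties and limit theorems, \emph{Ann. Probab.} 15, 561--592.

\bibitem[Perchet et~al.(2016)]{PRCS} Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016), Batched bandit problems, \emph{Ann. Statist.} 44, 660--681.

\bibitem[Pham(2003)]{Pham} Pham, H. (2003), A large deviations approach to optimal long term investment, \emph{Finance Stoch.} 7, 169--195.

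\bibitem[Pitera and Stettner(2023)]{PS} Pitera, M. and Stettner, {\L}. (2023), Discrete-time risk sensitive portfolio optimization with proportional transaction costs, \emph{Math. Finance} 33, 1287--1313.

\bibitem[Puterman(1994)]{Put} Puterman, M. L. (1994), \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}, Wiley.

\bibitem[Singer(1997)]{Sin} Singer, Y. (1997), Switching portfolios, \emph{Int. J. Neural Syst.} 8, 445--455.

\bibitem[Stettner(2004)]{Ste} Stettner, {\L}. (2004), Duality and risk sensitive portfolio optimization, in \emph{Mathematics of Finance}, Contemp. Math. 351, Amer. Math. Soc., 333--347.

\end{thebibliography}

\end{document}
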